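# The Minimax Risk of Agnostic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic federated learning, one model is trained to minimize its largest loss over a set $\Lambda$ of mixtures of $p$ client distributions. We characterize the minimax excess risk of this problem, up to universal constants, for every $\Lambda$, all client sample sizes, and classes of $2^d$ hypotheses. It equals the smallest $L_d$ error with which the agnostic loss of a single hypothesis can be estimated. We then show that, up to constants, the risk lies between $G^4$ and $G$, where $G$ is the rate of uniform convergence, and is at least $G^2/\log^3(2p)$. None of the three exponents of $G$ can be improved. Finally, we find explicit rates for many clients with $n$ examples each. For the $\chi^2$-ball of radius $r\le1$, the rate is $\sqrt{d/(np)}+r/n+r/\sqrt{n\log(e+pr^2/d)}$. A parameter-free algorithm attains it, while minimizing the empirical agnostic loss, with any regularization, can be worse by a factor $(p/d)^{1/4}$.

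## 1 Motivation

Mohri, Sivek and Suresh (2019) introduced *agnostic federated learning* (AFL) to protect a shared model against uncertainty about the population it will serve. Client $k$ holds $m_k$ examples from a distribution $\mathcal D_k$. The model is judged by its largest loss over the mixtures $\sum_k\lambda_k\mathcal D_k$, with $\lambda$ in a subset $\Lambda$ of the simplex $\Delta_p$. For $2^d$ hypotheses and $m=\sum_km_k$, their analysis gives an excess risk of order
$$\epsilon+\sqrt{\frac{\mathfrak s\,(d+\log|\Lambda_\epsilon|)}{m}},\qquad \mathfrak s=m\max_{\lambda\in\Lambda}\sum_k\frac{\lambda_k^2}{m_k}.$$
Here $\Lambda_\epsilon$ is an $\ell_1$-cover of $\Lambda$ and $\mathfrak s$ is the *skewness*. They announce a lower bound involving the skewness and ask for better guarantees.

The covering term is the main difficulty. Federations often have many clients with few examples each. For natural sets $\Lambda$, the quantity $\log|\Lambda_\epsilon|$ is proportional to $p$, so the guarantee stops improving as clients are added. Is this caused by the analysis, by the algorithm, or by the problem? We answer with three results on the minimax excess risk $R$.

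First, we characterize $R$ for every $\Lambda$ and all sample sizes (Theorem 4). Up to constants, it is the value of a convex program that describes the estimation of one number.

Second, we compare $R$ with the uniform convergence rate $G$ (Theorem 6):
$$\max\Big\{G^4,\ \frac{G^2}{\log^3(2p)}\Big\}\lesssim R\lesssim G .$$
Thus, for arbitrary $\Lambda$, learning is possible exactly when uniform convergence holds. Each exponent of $G$ is attained (Proposition 7), so the two rates can nevertheless differ polynomially.

Third, we compute $R$ for many clients with $n$ examples each (Theorem 8). On $\chi^2$-balls, which are the sublevel sets of the skewness, the rate of standard federated learning remains achievable up to radius $\sqrt{d/p}$. Algorithms based on empirical losses achieve it only up to radius of order $d/p$. For every permutation-invariant $\Lambda$ with bounded skewness and $\ell_1$-radius bounded away from zero, the rate is
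$$\frac1n+\frac1{\sqrt{n\log(1+p/d)}}.$$
Under all these fairness criteria, additional clients help only logarithmically.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 contains the general theorems and the lower bounds. Section 5 presents the algorithm, and Section 6 treats VC classes and mixtures of hypotheses.

## 2 Related work

Much of the later work on AFL concerns optimization and communication (Deng et al., 2020; Bai et al., 2026), or lets the learner choose which client to sample. In the latter model, with $\Lambda=\Delta_p$ and randomized predictors, the sample complexity is $\widetilde\Theta((d+p)/\epsilon^2)$ (Haghtalab et al., 2022; Zhang et al., 2024; see also Peng, 2024). We keep the original model, in which sample sizes are given and $\Lambda$ is arbitrary. We know of no earlier minimax characterization for it.

Minimax rates are known for distributionally robust learning when the adversary reweights individual examples (Duchi and Namkoong, 2021; Aigner-Horev et al., 2026). There, the loss of each sampled unit is observed exactly. In AFL the units are clients, whose losses are observed with noise.

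Our methods come from functional estimation. Priors with matching moments and polynomial approximation were used for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). The work closest to Theorem 8 is that of Tian et al. (2017) and Vinayak et al. (2019). They estimate the distribution of $p$ binomial parameters in Wasserstein-1 distance, at rates $1/n$ and $1/\sqrt{n\log p}$. Our lower bounds must hold for a given functional, which need be neither separable nor symmetric. Our upper bounds must also track the radius and the number of hypotheses.

Donoho and Liu (1991) and Polyanskiy and Wu (2019) relate the estimation of linear or separable functionals to testing. High confidence is often obtained from such results by splitting the sample, which is unavailable when clients have few examples. We use hypercontractivity and its reverse form instead (Bonami, 1970; Borell, 1982; Mossel et al., 2013).

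## 3 Learning scenario

We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants. Subscripts indicate any other dependence. The letters $c,C$ denote positive universal constants, and $\|V\|_d=(\mathbb E|V|^d)^{1/d}$. Scalars added to vectors are added to each coordinate.

### 3.1 Minimax agnostic risk

The learner receives $m_k\ge1$ examples from $\mathcal D_k$ for each $k\in[p]$, all independent. Losses take values in $[0,1]$. Let $\mu(h)\in[0,1]^p$ list the expected losses of $h$ on the $p$ clients. For a nonempty closed set $\Lambda\subseteq\Delta_p$, define
$$\varphi(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle .$$
The agnostic loss of $h$ is $\varphi(\mu(h))$. The function $\varphi$ is convex, is nondecreasing in each coordinate, and satisfies
$$\varphi(a+\theta u)=a+\theta\varphi(u)\qquad(a\in\mathbb R,\ \theta\ge0).\tag1$$
For an integer $d\ge1$, the *minimax risk* is
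$$R(d)=\sup_{|\mathcal H|\le2^d}\ \inf_{\hat h}\ \sup_{\mathcal D_1,\dots,\mathcal D_p}\Big\{\mathbb E\varphi(\mu(\hat h))-\min_{h\in\mathcal H}\varphi(\mu(h))\Big\}.$$
The outer supremum ranges over example spaces, losses and classes. The infimum ranges over possibly randomized learners that return an element of $\mathcal H$.

### 3.2 Uniform convergence

Let $\xi_1,\dots,\xi_p$ be independent, with $\xi_k$ the average of $m_k$ independent uniform signs. Define
$$w=\mathbb E\varphi(\xi),\qquad S(d)=\max\Big\{\varphi(u):u\in[0,1]^p,\ \sum_km_ku_k^2\le d\Big\},\qquad G(d)=w+S(d).$$
The *width* $w$ takes the place of the covering term. The quantity $S(d)$ is a truncated skewness term: without the constraint $u\le1$, it equals $\sqrt{d\mathfrak s/m}$. The following bound is a consequence of standard inequalities.

**Proposition 1.** *Let $\hat\mu(h)$ be the vector of empirical losses. If $|\mathcal H|\le2^d$, then*
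$$\mathbb E\max_{h\in\mathcal H}\max_{\lambda\in\Lambda}|\langle\lambda,\hat\mu(h)-\mu(h)\rangle|\lesssim G(d).$$
*In particular, minimizing $\varphi(\hat\mu(h))$ gives $R(d)\lesssim G(d)$.*

*Proof.* Put $V=\max_\lambda|\langle\lambda,\xi\rangle|$. The expected maximum of $2^d$ variables is at most twice their largest $L_d$ norm. By symmetrization and contraction, the left side is therefore at most $4\|V\|_d$.

Dilworth and Montgomery-Smith (1993) give $\|V\|_d\lesssim\mathbb EV+\max_\lambda\|\langle\lambda,\xi\rangle\|_d$. For any $\lambda^0\in\Lambda$, we have $\mathbb EV\le2w+\mathbb E|\langle\lambda^0,\xi\rangle|$. Finally, for independent uniform signs $\sigma_i$, Hitczenko (1993) gives
$$\Big\|\sum_i a_i\sigma_i\Big\|_d\lesssim\max\Big\{\sum_ia_it_i:\ |t_i|\le1,\ \sum_it_i^2\le d\Big\}.$$
Averaging $|t_i|$ within each client shows that $\|\langle\lambda,\xi\rangle\|_d\lesssim S(d)$. ∎

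### 3.3 Learning from empirical losses

The algorithm of Mohri et al., for any fixed regularization parameters, uses the sample only through the vectors $\hat\mu(h)$. No such algorithm avoids the width.

**Proposition 2.** *There is a problem with two hypotheses on which every learner that observes only their empirical losses has worst-case excess risk $\gtrsim w$.*

*Proof.* The variable $V=\max\{\varphi(\xi),\varphi(-\xi)\}$ has mean at least $w$. The Kahane–Khintchine and Paley–Zygmund inequalities, together with symmetry, give $\mathbb P(\varphi(\xi)\ge w/2)\ge c$.

Let $h_2$ have constant loss $1/2+w/8$. In a first scenario, the losses of $h_1$ are fair bits, so $h_1$ is better by $w/8$. In a second scenario, draw $\xi$ and give $h_1$ the constant loss $(1+\xi_k)/2$ on client $k$. Then $h_2$ is better by at least $w/8$ whenever $\varphi(\xi)\ge w/2$. In both scenarios $\hat\mu(h_1)$ is distributed as $(1+\xi)/2$. The two expected excess risks therefore sum to at least $cw/8$. ∎

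## 4 Learning bounds

### 4.1 Characterization of the minimax risk

For $\mu\in[0,1]^p$, let $\mathbb P_\mu$ be the law of $m$ independent bits, of which $m_k$ belong to client $k$ and have mean $\mu_k$. With $F$ ranging over functions $\{0,1\}^m\to[0,1]$, define
$$U(d)=\inf_F\sup_\mu\|F-\varphi(\mu)\|_{L_d(\mathbb P_\mu)},$$
$$Q(d)=\inf\Big\{\epsilon:\ \text{some $F$ has }\sup_\mu\mathbb P_\mu(|F-\varphi(\mu)|>\epsilon)\le e^{-3d}\Big\}.$$
The first is a convex minimization problem in which no hypothesis class appears.

To relate these quantities to learning, we add noise. Keep each bit of $x$ with probability $\theta$, and otherwise replace it by a fair bit. Let $T_\theta f(x)$ be the expected value of $f$ at the result. This operation maps $\mathbb P_\mu$ to $\mathbb P_{\mu^\theta}$, where $\mu^\theta=\frac12+\theta(\mu-\frac12)$. By (1), it changes the agnostic loss by a known affine map. We need the following form of hypercontractivity, which is uniform in $\mu$.

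**Lemma 3.** *Let $0<\theta\le1/100$ and $q=1/(20\theta^2)$. For every $\mu$ and every nonzero $f\ge0$,*
$$\|T_\theta f\|_{L_q(\mathbb P_\mu)}\le\|f\|_{L_2(\mathbb P_{\mu^\theta})},\qquad \|T_\theta f\|_{L_{-q}(\mathbb P_\mu)}\ge\|f\|_{L_{1/2}(\mathbb P_{\mu^\theta})}.$$

*Proof.* The two inequalities tensorize, by Minkowski's inequality and its reverse form respectively. So consider one bit, and put $\nu=\mu^\theta\in[0.495,0.505]$.

Normalize $f(y)=1+a(y-\nu)$, so that $|a|\le2.1$. Then $T_\theta f(x)=1+a\theta(x-\mu)$ has mean one, and its logarithm ranges over an interval of length at most $2\theta|a|$. Hoeffding's lemma gives
$$\big|\log\|T_\theta f\|_s-\mathbb E\log T_\theta f\big|\le|s|\theta^2a^2/2\qquad(s\ne0).$$
Taking $s=1$ and $s=\pm q$ shows that $|\log\|T_\theta f\|_{\pm q}|\le a^2/20$. On the other hand,
$$\|f\|_2=\sqrt{1+\nu(1-\nu)a^2}\ge e^{a^2/20},\qquad \|f\|_{1/2}=1-\frac{\nu(1-\nu)a^2}{(\sqrt{f(0)}+\sqrt{f(1)})^2}\le e^{-a^2/20}.\qquad∎$$

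**Theorem 4.** *For every $\Lambda$, all sample sizes and all $d\ge1$,*
$$R(d)\asymp U(d)\asymp Q(d).$$
*The lower bound on $R(d)$ holds for binary classification with the zero-one loss. Moreover, $R(D)\lesssim\sqrt{D/d}\,R(d)$ for $D\ge d$.*

*Proof.* For each $h$, replace every observed loss $\ell$ by an independent bit of mean $\ell$. The resulting vector $X(h)$ has law $\mathbb P_{\mu(h)}$. A minimizer of $F(X(h))$ has excess risk at most $2\,\mathbb E\max_h|F(X(h))-\varphi(\mu(h))|$. Hence $R(d)\le4U(d)$. Markov's inequality gives $Q(d)\le e^3U(d)$.

Fix $\Delta>\min\{20R(d),2Q(d)\}$. It remains to show that $U(D)\lesssim\sqrt{D/d}\,\Delta$ for all $D\ge d$.

*Step 1: tests.* We claim that for every $a$ there is $\psi:\{0,1\}^m\to[0,1]$ such that
$$\mathbb E_\mu\psi\ge19/20\ \text{ if }\varphi(\mu)\le a,\qquad \mathbb E_\mu\psi\le2^{-d}\ \text{ if }\varphi(\mu)\ge a+\Delta.\tag2$$
We may assume that both parameter sets are nonempty. If $\Delta>2Q(d)$, threshold an estimator at $a+\Delta/2$.

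Otherwise $\Delta>20R(d)$. Put $N=2^d$, and consider inputs in $\{0,1\}^N$, the label $0$, and the $N$ coordinate classifiers. Under product distributions, the sample consists of $N$ independent columns with laws $\mathbb P_{\mu(h_j)}$. Fix a learner with risk at most $\Delta/20$, and finitely supported priors $\pi_0,\pi_1$ on the two sets in (2).

Given $x$, place it in a uniformly random column $J$. Draw the other columns independently from the mixture $\int\mathbb P_\mu\,d\pi_1$. Let $\psi(x)$ be the probability that the learner returns $h_J$. Under $\pi_1$, the columns are independent of $J$, so $\mathbb E\psi=1/N$. Under $\pi_0$, every other answer costs at least $\Delta$, so $\mathbb E\psi\ge19/20$.

Thus every finite convex combination of the affine constraints (2) can be satisfied. The set of tests is compact and convex, so the minimax theorem gives one test that satisfies all of them.

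*Step 2: amplification.* Put $\epsilon=100\Delta$ and let $l\ge1$. To test $\varphi(\mu)\le a$ against $\varphi(\mu)\ge a+l\epsilon$, take $\theta=1/(100l)$. Let $\psi$ satisfy (2) at the threshold $\frac12+\theta(a-\frac12)$. By (1) and Lemma 3,
$$\|T_\theta\psi\|_{-q}\ge(19/20)^2\ge2^{-d/4}\quad\text{in the first case},\qquad\|T_\theta\psi\|_q\le2^{-d/2}\quad\text{in the second}.$$
Compare $T_\theta\psi(x)$ with $2^{-3d/8}$. By Markov's inequality, each error probability is at most $2^{-dq/8}\le e^{-dl^2}$.

*Step 3: estimation.* We combine the tests in the manner of Birgé (1983). Cover $[0,1]$ by the cells $[i\epsilon,(i+1)\epsilon)$. For each pair with $|i-j|\ge2$, Step 2 with $l=|i-j|-1$ selects a winner. Let $\mathrm{rad}(i)$ be the largest $|i-j|$ such that $j$ beats $i$, or $1$ if there is no such $j$. Choose $\hat\imath$ minimizing $\mathrm{rad}$, and set $F=\hat\imath\epsilon$.

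Let $i$ be the true cell. If $|\hat\imath-i|\ge2$, one of the two cells beats the other. So in all cases $|\hat\imath-i|\le\mathrm{rad}(i)$, and $|F-\varphi(\mu)|\le(\mathrm{rad}(i)+1)\epsilon$. Also $\mathbb P_\mu(\mathrm{rad}(i)=l+1)\le2e^{-dl^2}$ for $l\ge1$. Therefore $\|F-\varphi(\mu)\|_D\lesssim\epsilon\sqrt{D/d}$. ∎

Lower bounds for learning now follow from two priors. Let $\pi_0,\pi_1$ induce the mixtures $\mathbb P_0,\mathbb P_1$, and put $a_i=\mathbb E_{\pi_i}\varphi(\mu)$. Comparing the two expectations of $F$ gives
$$a_1-a_0\le2U(1)+\mathrm{TV}(\mathbb P_0,\mathbb P_1).\tag3$$
If $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le d$, the measure $\min(\mathbb P_0,\mathbb P_1)$ has mass at least $e^{-d}/2$ by the Bretagnolle–Huber inequality. The triangle inequality in $L_d$ of this measure gives
$$(a_1-a_0)/6\le2U(d)+\|\varphi-a_0\|_{L_d(\pi_0)}+\|\varphi-a_1\|_{L_d(\pi_1)}.\tag4$$

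### 4.2 Comparison with uniform convergence

A large width alone does not make a support function hard to estimate. With two bits per client, the Euclidean ball of radius $p^{-1/2}$ has constant width, yet $\|\mu\|_2/\sqrt p$ can be estimated consistently as $p\to\infty$. What distinguishes AFL is that its weights are nonnegative. We exploit this by imitating a symmetric perturbation of the losses with one that only lowers them.

For a signed measure $\nu=\nu_+-\nu_-$, write $\|\nu\|$ for its total variation. We say that $\nu$ *matches* a random variable $\zeta$ to degree $K$ if
$$\mathbb EP(\zeta)=\int P\,d\nu\quad\text{for all polynomials $P$ with }\deg P\le K,\ P(0)=0.$$

**Lemma 5.** *Let $\zeta$ be symmetric and finitely supported, $K\ge1$ and $L>0$. There is a signed measure $\nu$ on $[-L,0)$ that matches $\zeta$ to degree $K$ and satisfies*
$$\int|x|\,d|\nu|\le\eta:=\frac{30K^2}{L}\,\mathbb E\big[\zeta^2e^{3K\sqrt{|\zeta|/L}}\big],\qquad\|\nu\|\le\frac{2K^2\eta}{L}.$$

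*Proof.* Let $I=[-L,-L/(2K^2)]$, and write $P(x)=xV(x)$. Suppose $|V|\le1$ on $I$. Markov's polynomial inequality gives $|V'|\le4K^2/L$ on $I$. By the extremal property of Chebyshev polynomials, this bound grows by at most a factor $e^{K\sqrt{8t/L}}$ at distance $t$ from $I$. Hence
$$|V'(x)|\le(30K^2/L)\,e^{3K\sqrt{|x|/L}}\qquad(x\in\mathbb R).$$
Since $\mathbb E\zeta=0$, we get $|\mathbb EP(\zeta)|=|\mathbb E\,\zeta(V(\zeta)-V(0))|\le\eta$. By the Hahn–Banach and Riesz theorems, the functional $V\mapsto\mathbb E\zeta V(\zeta)$ is represented by a measure $\nu'$ on $I$ with $\|\nu'\|\le\eta$. Take $d\nu=d\nu'/x$. ∎

We turn such measures into priors as follows. Suppose the $\zeta_k$ are independent, $\nu_k$ matches $\zeta_k$ to degree $K_k$, and $\|\nu_k\|\le1$. Let $z^0,z^1$ have independent coordinates with laws
$$z^0_k\sim\tfrac12(\nu_k)_+,\qquad z^1_k\sim\tfrac12\mathrm{Law}(\zeta_k)+\tfrac12(\nu_k)_-,\tag5$$
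where the missing mass is placed at $0$. Their first $K_k$ moments agree. Couple $z^1_k$ so that it equals $\zeta_k$ with probability $1/2$ and is otherwise drawn independently. Conditioning on $\zeta$ and using Jensen's inequality gives
$$\mathbb E\varphi(z^1)\ge\tfrac12\mathbb E\varphi(\zeta)-\tfrac12\max_k\int|x|\,d|\nu_k|.\tag6$$
Let $f_k^i$ be the density of the bits of client $k$ under the prior $\mu=\frac12+z^i$, relative to fair bits. Expanding it in the Walsh basis gives
$$\mathbb E_{\rm fair}(f_k^1-f_k^0)^2=\sum_{j>K_k}\binom{m_k}j4^j\big(\mathbb E(z_k^1)^j-\mathbb E(z_k^0)^j\big)^2.\tag7$$

**Theorem 6.** *For every $\Lambda$, all sample sizes and all $d\ge1$,*
$$S(d)+w^4+\frac{w^2}{\log^3(2p)}\ \lesssim\ R(d)\ \lesssim\ S(d)+w.$$
*In particular, $\max\{G(d)^4,\ G(d)^2/\log^3(2p)\}\lesssim R(d)\lesssim G(d)$.*

*Proof.* The upper bound is Proposition 1. By Theorem 4, it suffices to bound $U(d)\ge U(1)$ from below by each of the three terms. For the last two we may assume $w>0$.

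*The term $S(d)$.* Let $u$ attain $S(d)$. Apply (4) to the point masses at $1/2$ and $(1+u)/2$. The relative entropy is at most $\sum_km_ku_k^2\le d$, and $a_1-a_0=S(d)/2$.

*The term $w^4$.* For a small constant $c$, set
$$\kappa=cw^3,\qquad\zeta_k=\kappa\,\xi_k\mathbf 1\{|\xi_k|\ge w/2\}.$$
Then $\mathbb E\varphi(\zeta)\ge\kappa w/2$. Apply Lemma 5 with $K=m_k$ and $L=1/2$. Put $Z=m_k\xi_k^2$, which satisfies $\mathbb Ee^{Z/4}\le\sqrt2$. When $|\xi_k|\ge w/2$,
$$3m_k\sqrt{2\kappa|\xi_k|}\le12\sqrt c\,Z\le Z/8,\qquad m_k^2\xi_k^2\le4Z^2/w^2,\qquad m_k^4\xi_k^2\le64Z^4/w^6.$$
Consequently $\int|x|\,d|\nu_k|\lesssim\kappa^2/w^2=c\kappa w$ and $\|\nu_k\|\lesssim\kappa^2/w^6=c^2$.

For small $c$, construction (5) is valid, and (6) gives $\mathbb E\varphi(z^1)\ge\kappa w/8$. Since $z^0\le0$, we have $\varphi(z^0)\le0$. By (7), the priors $\frac12+z^0$ and $\frac12+z^1$ generate identical laws for the data. Thus (3) gives $U(1)\gtrsim w^4$.

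*The term $w^2/\log^3(2p)$.* Let $\sigma$ be a vector of independent uniform signs, and put $w_1=\mathbb E\varphi((\sigma_k/\sqrt{m_k})_k)\le1$. Conditioning on the magnitudes $|\xi_k|$ and using contraction gives
$$w\le w_1\,\mathbb E\max_k\sqrt{m_k}|\xi_k|\lesssim w_1\sqrt{\log(2p)}.$$
Apply Lemma 5 with
$$K=\lceil C\log(2p)\rceil,\qquad L_k=\frac1{4\sqrt{m_k}},\qquad\tau=\frac{cw_1}{K^2},\qquad\zeta_k=\tau L_k\sigma_k.$$
It gives $\int|x|\,d|\nu_k|\lesssim c\tau w_1$ and $\|\nu_k\|\lesssim c^2w_1^2$. Choose $c$ so small that $\|\nu_k\|\le w_1^2$ and, by (6), $a_1-a_0\ge\tau w_1/16$.

For $j>K$, the $j$th moments of $z_k^0$ and $z_k^1$ differ by at most $w_1^2L_k^j$. By (7), $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le p\,2^{-K}w_1^2$. This is at most $\tau w_1/32$ for large $C$. Now (3) gives $U(1)\gtrsim w_1^2/K^2$. ∎

Along any sequence of problems, then, $R(d)\to0$ if and only if $G(d)\to0$. Rescaling the vector $(|\xi_k|)_k$ also shows that $w\le(1+\sqrt{p/d})S(d)$. So $R(d)\asymp S(d)$ whenever $p\le d$. With more clients, each bound of Theorem 6 can give the correct order.

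**Proposition 7.** *For each $j\in\{1,2,4\}$, there is a sequence of problems with $G(d)\to0$ and $R(d)\asymp G(d)^j$. For $j=2$, the sequence can be chosen with $G(d)\asymp p^{-1/4}$.*

*Proof.* For $j=1$, take $\Lambda=\Delta_p$, $d=1$ and $m_k=n$, with $u=\sqrt{(\log p)/n}\to0$. Then $G(1)\lesssim u$. Compare $\mu=1/2$ with the prior that raises one uniformly chosen coordinate by $u/2$. The $\chi^2$-divergence is $((1+u^2)^n-1)/p\le1$, so (4) gives $R(1)\gtrsim u$.

For $j=2$, use Theorem 8(a) below with $n=d=2$ and $r=p^{-1/2}$.

For $j=4$, take $d=1$, $m_k=n$ and $p$ even. Define an entire function $\Psi$ by
$$\Psi''(u)=A_0\Big(\frac{\sinh\sqrt u}{\sqrt u}\Big)^4,\qquad\Psi'(-\infty)=0,\qquad\Psi(0)=0.$$
The second derivative is integrable on the negative axis, and we choose $A_0$ so that $\Psi'(0)=1$. On $\mathbb R$, the function $\Psi$ is increasing and strictly convex. On $\mathbb C$, it satisfies $|\Psi'(u)|\lesssim e^{5\sqrt{|u|}}$. Its convex conjugate $\Psi^*$ is nonnegative, zero at $1$, finite on $(0,\infty)$ and infinite on $(-\infty,0)$.

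Let $r=\max\{\Psi^*(1/2),\Psi^*(3/2)\}$ and $\Lambda=\{\lambda\in\Delta_p:\frac1p\sum_k\Psi^*(p\lambda_k)\le r\}$. This set contains all $\lambda\in\Delta_p$ with $|p\lambda_k-1|\le1/2$. Pairing the coordinates gives $w\ge\frac14\mathbb E|\xi_1-\xi_2|\gtrsim n^{-1/2}$. By Lagrange duality,
$$\varphi(\mu)=\inf_{\gamma>0,\ \eta\in[0,1]}\Big\{\eta+\gamma r+\frac1p\sum_k\gamma\Psi\Big(\frac{\mu_k-\eta}\gamma\Big)\Big\},$$
where $\eta$ can be restricted to $[0,1]$ because $\Psi'(0)=1$.

The expression $\gamma\Psi(x/\gamma)$ is nonincreasing in $\gamma$. Requiring $\gamma\ge C/n^2$ therefore changes the infimum by $O(n^{-2})$. For such $\gamma$, large $C$ and complex $|x|\le2$, we have $|\gamma\Psi(x/\gamma)|\lesssim2^{n/2}$. By Cauchy's estimates, its Taylor coefficients are $O(2^{n/2})$, and its Taylor polynomial of degree $n$ has error $O(2^{-n/2})$ on $[-1,1]$.

Thus $\varphi(\mu)$ is within $O(n^{-2})$ of a function of the moments $\frac1p\sum_k\mu_k^i$, $i\le n$, whose Lipschitz constant depends only on $n$. Averaging the product of each client's first $i$ bits estimates the $i$th moment with expected error at most $p^{-1/2}$. For $p$ large enough, $R(1)\lesssim n^{-2}\lesssim G(1)^4$. Theorem 6 gives the reverse inequality, and hence $G(1)\to0$ as $n\to\infty$. ∎

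### 4.3 Many clients with small samples

Until the end of Section 5, let $m_k=n$ for all $k$. Define
$$B_r=\Big\{\lambda\in\Delta_p:\frac1p\sum_k(p\lambda_k-1)^2\le r\Big\},\qquad\rho(r)=\sqrt{\frac d{np}}+\frac rn+\frac r{\sqrt{n\log(e+pr^2/d)}}.$$
The $\chi^2$-ball $B_r$ consists of the mixtures of skewness at most $1+r$. These are the sets used for regularization by Mohri et al.

**Theorem 8.** *Let $2\le n\le d\le p$.*

*(a) If $\Lambda=B_r$ with $0<r\le1$, then $R(d)\asymp\rho(r)$, while $w\asymp\sqrt{r/n}$.*

*(b) Let $\Lambda$ be invariant under permutations of the clients. Suppose it has skewness at most $s$ and contains a point with $\sum_k|\lambda_k-1/p|\ge t_0>0$. Then*
$$R(d)\asymp_{s,t_0}\frac1n+\frac1{\sqrt{n\log(1+p/d)}}.$$

At $r=\sqrt{d/p}$, the risk in (a) is of order $\sqrt{d/(np)}$, as in standard federated learning. By Proposition 2, learners based on empirical losses are then worse by a factor of order at least $(p/d)^{1/4}$. Part (b) covers, for example, the average loss of any fixed fraction of the worst-off clients.

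We prove the lower bounds here and the upper bounds in Section 5. To obtain the exact order, we let the matching measure place a controlled amount of mass to the right of zero.

**Lemma 9.** *Let $K\ge2$ and $0<\tau\le\alpha\le1/(16K)$. There is a signed measure $\nu$ on $[-1,1]$ that matches a uniform element of $\{-\tau,\tau\}$ to degree $K$ and satisfies*
$$\|\nu\|\lesssim\tau^2/\alpha^2,\qquad\int|x|\,d|\nu|\lesssim\tau^2/\alpha,\qquad\int_{x>0}x^2\,d|\nu|\lesssim\tau^2\alpha K.$$

*Proof.* Given $P$ with $P(0)=0$, write $P(x)=-xP(-\alpha)/\alpha+x(x+\alpha)V(x)$. Let $I=\{x:1/(4K)\le|x|\le1\}$. Bernstein's polynomial inequality gives $|V'|\le2K\sup_{[-1,1]}|V|$ on $[-\frac12,\frac12]$. It follows that $\sup_{[-1,1]}|V|\le2\sup_I|V|$. Now
$$\frac{P(\tau)+P(-\tau)}2=\tau^2\,\frac{V(\tau)+V(-\tau)}2+\tau\alpha\,\frac{V(\tau)-V(-\tau)}2 .$$
This differs from $\tau^2V(-2\alpha)$ by $O(\tau^2\alpha K\sup_I|V|)$. It therefore equals $\tau^2V(-2\alpha)+\int_IV\,d\nu'$ for a fixed measure $\nu'$ with $\|\nu'\|\lesssim\tau^2\alpha K$. Substitute
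$$V(x)=\frac{P(x)}{x(x+\alpha)}+\frac{P(-\alpha)}{\alpha(x+\alpha)}.$$
The resulting measure $\nu$ consists of $d\nu'/(x(x+\alpha))$ on $I$ and atoms of size $O(\tau^2/\alpha^2)$ at $-\alpha$ and $-2\alpha$. The bounds follow from $|x+\alpha|\ge|x|/2\ge1/(8K)$ on $I$. ∎

The next bound requires no symmetry of $\Lambda$.

**Proposition 10.** *Let $n\ge2$ and $d\le p$. Suppose $\Lambda\subseteq B_r$ and $\mathbb E\varphi(\sigma)\ge\beta\sqrt r$, where $\sigma$ is a vector of independent uniform signs, $r>0$ and $0<\beta\le1$. Then $R(d)\gtrsim_\beta\rho(r)$.*

*Proof.* Note that $\beta\sqrt r\le1$. Constant vectors give $R(d)\gtrsim S(d)\ge\sqrt{d/(np)}$. This proves the claim when $Y=pr^2/d$ is bounded by a constant depending on $\beta$. So assume that $Y$ is large, and set
$$K=\min\{n,\lceil\log(e+Y)\rceil\},\qquad\alpha=c\beta^2/K,\qquad\tau=c\beta\sqrt r\,\alpha.$$
For small $c$, Lemma 9 gives $\|\nu\|\le\min\{1,r\}$. Use (5) with $\zeta=\tau\sigma$. By (6),
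$$\mathbb E\varphi(z^1)\ge\tau\beta\sqrt r/2-C\tau^2/\alpha.$$
The Cauchy–Schwarz inequality gives $\varphi(u)\le\frac1p\sum_ku_k+(\frac rp\sum_ku_k^2)^{1/2}$. Applying this to the positive part of $z^0$ gives
$$\mathbb E\varphi(z^0)\le C\tau^2/\alpha+C\tau\sqrt{r\alpha K}.$$
For small $c$, the difference is at least $\tau\beta\sqrt r/4\gtrsim_\beta r/K$. Take the priors $\mu=\frac12+Lz^i$ with $L=\frac18\sqrt{K/n}$. Then
$$a_1-a_0\gtrsim_\beta\frac{rL}K\asymp\frac rn+\frac r{\sqrt{n\log(e+Y)}}.$$
If $K=n$, the two data laws coincide and (3) concludes the proof.

Otherwise, the $j$th moments of $Lz_k^0$ and $Lz_k^1$ differ by at most $rL^j$ for $j>K$. Also $f_k^0\ge1/2$, because $z_k^0=0$ with probability at least $1/2$. Bounding relative entropy by the $\chi^2$-divergence for each client, (7) gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le2pr^2\sum_{j>K}\frac{(K/16)^j}{j!}\le pr^25^{-K}\le d.$$
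A convex $1$-Lipschitz function of independent variables in $[-1,1]$ is within $O(\sqrt d)$ of its mean in $L_d$ (Talagrand, 1995). Since $\varphi$ is $\sqrt{(1+r)/p}$-Lipschitz, the last two terms of (4) are $O_\beta(L\sqrt{d/p})=O_\beta(rL/\sqrt Y)$. For large $Y$, they are negligible compared with $rL/K$, and (4) gives the claim. ∎

*Proof of the lower bounds in Theorem 8.* Let $\bar\sigma$ be the average of the signs. For (a), the choice $p\lambda=1+\sqrt r(\sigma-\bar\sigma)/2$ shows that $\mathbb E\varphi(\sigma)\ge\sqrt r/4$. So Proposition 10 applies with $\beta=1/4$. Jensen's inequality gives $w\ge\mathbb E|\xi_1|\,\mathbb E\varphi(\sigma)\gtrsim\sqrt{r/n}$, and Cauchy–Schwarz gives $w\le\sqrt{r/n}$.

For (b), let $\omega(j)$ be the sum of the $j$ largest entries of the given point, minus $j/p$. This function is concave, vanishes at $0$ and $p$, and has maximum at least $t_0/2$. Hence $\omega(j)\ge t_0j(p-j)/(2p^2)$. If $\sigma$ has $j$ positive entries, then $\varphi(\sigma)\ge\bar\sigma+2\omega(j)$. Thus $\mathbb E\varphi(\sigma)\ge t_0/8$, and Proposition 10 applies with $r=s$ and $\beta=t_0/(8\sqrt s)$. ∎

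## 5 Algorithm

### 5.1 Fitting the loss profile

When $\Lambda$ is permutation invariant, the agnostic loss depends only on the distribution of the losses across clients. We fit this distribution to unbiased estimates of its polynomial averages, in the spirit of Tian et al. (2017).

For a polynomial $P$ of degree at most $n$, let $P^\sharp(0),\dots,P^\sharp(n)$ be its Bernstein coefficients. They are defined by $\mathbb EP^\sharp(\mathrm{Bin}(n,x))=P(x)$. Write $\|P\|_\infty$ for the supremum norm on $[0,1]$. The next lemma refines a generating-function argument of Vinayak et al. (2019) so that no factor polynomial in $n$ appears.

**Lemma 11.** *If $\deg P\le M\le n$, then $\max_j|P^\sharp(j)|\lesssim e^{3M^2/n}\|P\|_\infty$.*

*Proof.* Assume $\|P\|_\infty=1$. The coefficients at $0$ and $n$ are $P(0)$ and $P(1)$, so let $0<j<n$ and $x=j/n$. With $H(a,b)=(a+b)^MP(b/(a+b))$, we have
$$\sum_l\binom nlP^\sharp(l)\,a^{n-l}b^l=(a+b)^{n-M}H(a,b).$$
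The polynomial $H(\alpha^2,\beta^2)$ is homogeneous of degree $2M$ in the two variables $\alpha\pm i\beta$. If both have modulus one, a common rotation makes $\alpha,\beta$ real with $\alpha^2+\beta^2=1$, and so $|H|\le1$. The maximum principle gives $|H(\alpha^2,\beta^2)|\le\max_\pm|\alpha\pm i\beta|^{2M}$.

Take $\alpha=\sqrt{1-x}$ and $\beta=\sqrt x\,e^{it/2}$. The values of $|\alpha\pm i\beta|^2$ are $1+v$ and $1-v$, where $v=2\sqrt{x(1-x)}\,|\sin(t/2)|$. Fourier inversion yields
$$\binom njx^j(1-x)^{n-j}|P^\sharp(j)|\le\frac1{2\pi}\int_{-\pi}^{\pi}(1-v^2)^{(n-M)/2}(1+v)^M\,dt.$$
The integrand is at most $e^{-nv^2/2+3Mv/2}\le e^{3M^2/n-nv^2/4}$. The right side is therefore $O(e^{3M^2/n}/\sqrt{nx(1-x)})$. By Stirling's formula, the binomial probability on the left is $\gtrsim1/\sqrt{nx(1-x)}$. ∎

Write $\langle f\rangle_\mu=\frac1p\sum_kf(\mu_k)$. Given counts $X_1,\dots,X_p$, define
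$$N_\mu(P)=\langle P'^2\rangle_\mu^{1/2}+\frac{e^{3(\deg P)^2/n}}{\sqrt n}\|P''\|_\infty,\qquad\Gamma(\mu)=\sup_{1\le\deg P\le n}\frac{\big|\frac1p\sum_kP^\sharp(X_k)-\langle P\rangle_\mu\big|}{N_\mu(P)}.$$
The function $\Gamma$ is lower semicontinuous, so it has a minimizer on $[0,1]^p$.

> **Algorithm Profile-AFL**
>
> 1. For each $h\in\mathcal H$, client $k$ rounds each of its losses $\ell$ to an independent bit of mean $\ell$ and reports their sum $X_k(h)$.
> 2. For each $h$, the server finds a minimizer $\tilde\mu(h)$ of $\Gamma$ for these counts.
> 3. The server returns a minimizer of $\varphi(\tilde\mu(h))$.

The algorithm has no tuning parameters, and only its last step depends on $\Lambda$.

### 5.2 Analysis

We first show that the true loss vector fits the counts well.

**Lemma 12.** *Let $2\le n\le d\le p$, and let $X_k\sim\mathrm{Bin}(n,\mu_k)$ be independent. With probability at least $1-e^{-3d}$, we have $\Gamma(\mu)\lesssim\sqrt{d/(np)}$.*

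*Proof.* Fix $M\le n$ and $P$ of degree at most $M$, and put $B=e^{3M^2/n}\|P''\|_\infty$. Let $W_k$ be $P$ minus its tangent at $\mu_k$. Then
$$P^\sharp(X_k)-P(\mu_k)=P'(\mu_k)(X_k/n-\mu_k)+W_k^\sharp(X_k).$$
The second differences of $W_k^\sharp$ are the Bernstein coefficients of $P''$ of order $n-2$, divided by $n(n-1)$. By Lemma 11 they are $O(B/n^2)$.

The first differences have mean $W_k'(\mu_k)/n=0$ under $\mathrm{Bin}(n-1,\mu_k)$. Their value at $j$ is therefore $O(B(|j-n\mu_k|+\sqrt n)/n^2)$. Since also $\mathbb EW_k^\sharp(X_k)=0$, summing them gives
$$|W_k^\sharp(j)|\lesssim B\,\big((j-n\mu_k)^2+n\big)/n^2.$$
Thus $W_k^\sharp(X_k)$ is centered, with subexponential norm $O(B/n)$. Apply Hoeffding's inequality to the linear terms and Bernstein's inequality to the others. Since $d\le p$, for any constant $C$, with probability at least $1-e^{-Cd}$,
$$\Big|\frac1p\sum_kP^\sharp(X_k)-\langle P\rangle_\mu\Big|\lesssim_C\sqrt{\frac d{np}}\Big(\langle P'^2\rangle_\mu^{1/2}+\frac B{\sqrt n}\Big).$$
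The last factor is a norm on the $M$-dimensional space of polynomials modulo constants. Its unit sphere has a $\frac12$-net of size at most $5^M\le5^d$. A union bound over these nets and over $M\le n\le d$ proves the lemma. ∎

Since $\Gamma(\tilde\mu)\le\Gamma(\mu)$, on this event the pair $\mu$ and $\mu'=\tilde\mu$ satisfies, with $t=C\sqrt{d/(np)}$,
$$|\langle P\rangle_\mu-\langle P\rangle_{\mu'}|\le t\,(N_\mu(P)+N_{\mu'}(P))\qquad(\deg P\le n).\tag8$$

**Lemma 13.** *Suppose $\mu,\mu'\in[0,1]^p$ satisfy (8). For an integer $2\le M\le n$, put $\delta=1/M$ and $A=1+Me^{3M^2/n}/\sqrt n$.*

*(a) If $\Lambda=B_r$ with $0<r\le1$, then $|\varphi(\mu)-\varphi(\mu')|\lesssim r\delta+tA$.*

*(b) If $\Lambda$ is permutation invariant with skewness at most $s$, then $|\varphi(\mu)-\varphi(\mu')|\lesssim s(\delta+tA)$.*

*Proof.* By symmetry it suffices to bound $\varphi(\mu)-\varphi(\mu')$. We use a Jackson smoothing operator. Let $\Theta\in[-\pi,\pi]$ have density proportional to $(\sin(l\theta/2)/\sin(\theta/2))^6$, with $l=\lfloor(M-2)/3\rfloor+1$. This density is an even trigonometric polynomial of degree at most $M-2$, and $\mathbb E|\Theta|^j\lesssim\delta^j$ for $j\le3$. Define
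$$y=x\cos\Theta+\sqrt{4-x^2}\,\sin\Theta,\qquad Jf(x)=\mathbb Ef(y).$$
The substitution $x=2\cos\theta$ shows that $Jf$ is a polynomial of degree at most $M-2$. For $|x|\le1$,
$$|y-x|+|\partial_xy-1|+|\partial_x^2y|\lesssim|\Theta|,\qquad|\mathbb E(y-x)|\lesssim\delta^2.\tag9$$

*(a)* Let $g_\gamma(u)=\max_{v\ge-1}(uv-\gamma v^2/2)$. Lagrange duality in the variables $v_k=p\lambda_k-1$ gives
$$\varphi(\mu)=\frac1p\sum_k\mu_k+\inf_{\gamma>0,\ \eta\in[0,1]}\big\{\gamma r/2+\langle g_\gamma(\cdot-\eta)\rangle_\mu\big\}.\tag{10}$$
Put $b_\gamma(u)=g_\gamma'(u)^2=\max\{u/\gamma,-1\}^2$. Since $\partial_\gamma g_\gamma=-b_\gamma/2$, for $0<\kappa<\gamma$ we have
$$g_{\gamma+\kappa}\le g_\gamma-\kappa b_\gamma/8,\qquad g_{\gamma-\kappa}\ge g_\gamma+\kappa b_\gamma/2.\tag{11}$$
We claim that for each $\gamma\ge\delta$ there is a polynomial $P$ of degree at most $M$ such that, on $[-1,1]$,
$$|P-g_\gamma|\lesssim\delta b_\gamma,\qquad|P'-g_\gamma'|\lesssim1,\qquad|P''|\lesssim M.\tag{12}$$
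If $\gamma\ge1$, then $g_\gamma$ is itself quadratic on $[-1,1]$. Otherwise write $g_\gamma(u)=u^2q(u)/(2\gamma)$. Here $q(u)=1$ for $u\ge-\gamma$, and $q(u)=2\gamma/|u|-\gamma^2/u^2$ for $u<-\gamma$. The function $q$ is continuously differentiable. With $e(u)=\gamma+|u|$, it satisfies
$$0<q\le1,\qquad|q'|\lesssim\gamma/e(u)^2,\qquad|q''|\lesssim\gamma/e(u)^3.$$
Use (9), the bound $\gamma\ge\delta$, and $e(u)/e(y)\le1+|y-u|/\gamma$. They give
$$|Jq-q|\lesssim\delta\gamma/e(u)^2,\qquad|(Jq)'|\lesssim\gamma/e(u)^2,\qquad|(Jq)''|\lesssim1/e(u)^2.$$
Since $u^2/e(u)^2\le b_\gamma(u)$, the polynomial $P=u^2Jq/(2\gamma)$ satisfies (12).

Apply (8) to $P(\cdot-\eta)$, and use $\sqrt x\le1+x$. Omitting the shift by $\eta$ from the notation, we obtain, for a constant $C\ge1$,
$$\langle g_\gamma\rangle_\mu-\langle g_\gamma\rangle_{\mu'}\le C(\delta+t)\big(\langle b_\gamma\rangle_\mu+\langle b_\gamma\rangle_{\mu'}\big)+CtA.$$
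Set $\kappa=8C(\delta+t)$ and $\gamma=\gamma_0+\kappa$, for any $\gamma_0>0$. By (11), $\langle g_{\gamma_0+2\kappa}\rangle_\mu\le\langle g_{\gamma_0}\rangle_{\mu'}+CtA$. By (8), the averages of $\mu$ and $\mu'$ differ by at most $2t$. Hence (10) gives $\varphi(\mu)-\varphi(\mu')\le2t+\kappa r+CtA$.

*(b)* Sort both $\mu$ and $\mu'$ in increasing order. This affects neither $\varphi$ nor (8). Choose a nondecreasing $\lambda\in\Lambda$ attaining $\varphi(\mu)$, and put $v=p\lambda$. Then $\frac1p\sum_kv_k^2\le s$ and
$$\varphi(\mu)-\varphi(\mu')\le\frac1p\sum_kv_k(\mu_k-\mu'_k).$$
Let $\kappa=\delta+t$ and $y_k=\mu_k'+\kappa v_k$. Linear interpolation of the values $v_k$ gives a function $f$ on $\mathbb R$ with $f'(y_k)=v_k$, $f'\ge0$ and $0\le f''\le1/\kappa$. Smoothness and convexity imply
$$f(\mu_k)\ge f(y_k)+v_k(\mu_k-y_k)+\tfrac\kappa2(f'(\mu_k)-v_k)^2.$$
Also $f(y_k)\ge f(\mu_k')$. With $D^2=\frac1p\sum_k(f'(\mu_k)-v_k)^2$, it follows that
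$$\varphi(\mu)-\varphi(\mu')\le\langle f\rangle_\mu-\langle f\rangle_{\mu'}+\kappa s-\kappa D^2/2.$$
Let $f_0$ be the tangent to $f$ at zero, and let $P=f_0+J(f-f_0)$. By (9), on $[0,1]$ we have $|P-f|\lesssim\delta^2/\kappa\le\delta$, $|P'-f'|\lesssim1$ and $|P''|\lesssim M$. Moreover $\langle f'^2\rangle_\mu^{1/2}\le\sqrt s+D$ and $0\le f'(\mu_k')\le v_k$. So (8) gives
$$\langle f\rangle_\mu-\langle f\rangle_{\mu'}\lesssim\delta+t(\sqrt s+D+A).$$
Finally $CtD-\kappa D^2/2\lesssim t^2/\kappa\le t$, which proves (b). ∎

*Proof of the upper bounds in Theorem 8.* Put $Y=pr^2/d$, taking $r=1$ in case (b), and let $K=\log(e+Y)$. Choose
$$M=\max\big\{2,\min\{n,\lfloor c\sqrt{nK}\rfloor\}\big\}.$$
Then $\delta\lesssim1/n+1/\sqrt{nK}$. For small $c$, we also have $A\lesssim(e+Y)^{1/4}\lesssim1+\sqrt{Y/K}$. With $t=C\sqrt{d/(np)}$, this gives $r\delta+tA\lesssim\rho(r)$. Lemmas 12 and 13 show that $Q(d)\lesssim\rho(r)$ in case (a) and $Q(d)\lesssim s\rho(1)$ in case (b). Theorem 4 transfers these bounds to $R(d)$. Since $d\le p$, the quantity $\rho(1)$ has the order stated in (b). ∎

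By a union bound over $\mathcal H$, Profile-AFL itself attains these rates with probability at least $1-e^{-2d}$.

## 6 Extensions

### 6.1 Classes of finite VC-dimension

A binary class with $2^d$ elements has VC-dimension at most $d$, so our lower bounds apply to the worst class of that dimension. Under the usual measurability conditions, the upper bounds extend at a small cost.

**Corollary 14.** *For every $\Lambda$ and all sample sizes, every binary class of VC-dimension at most $d$ can be learned under the zero-one loss with excess risk $O(R(d)\sqrt{\log(2m)})$.*

*Proof.* Call $h,h'$ *close* if $\sum_km_k\mathcal D_k(h\ne h')\le1$. Their agnostic losses then differ by at most $S(1)$. By the covering bound for VC classes, every $h$ is close to a member of a set $\mathcal H'$ with $\log|\mathcal H'|\lesssim d\log(2m)$. This set is used only in the analysis.

The ghost-sample argument needs only independence. It bounds the probability that some close pair disagrees on at least $u$ examples by $2(2m+1)^{2d}\,\mathbb P(\mathrm{Bin}(u,\frac12)\le2)$. This is at most $1/m$ for some $u\lesssim d\log(2m)$.

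Let $D=\lceil Cd\log(2m)\rceil$, and let $F_0$ have accuracy $2Q(D)$ with failure probability $e^{-3D}$. Define $F(x)$ as a median of $2F_0(x')-\frac12$, where $x'$ is a noisy copy of $x$ with $\theta=1/2$. By Markov's inequality, with probability at least $1-|\mathcal H'|e^{-D}\ge1-1/m$, the conditional failure probability given $X(h')$ is at most $e^{-2D}$ for every $h'\in\mathcal H'$.

Changing $u$ bits of $x$ multiplies this probability by at most $3^u$, which leaves it below $1/2$. Thus $|F(X(h))-\varphi(\mu(h))|\le4Q(D)+S(1)$ for all $h$, with probability at least $1-2/m$. Minimize $F(X(h))$. The claim follows from Theorem 4 and $1/m\le S(1)\lesssim R(d)$. ∎

### 6.2 Mixtures of hypotheses

Suppose the learner may return a mixture of hypotheses, whose loss vector is the corresponding average. Its minimax risk is still $\gtrsim U(1)$. To see this, let $h_1$ have loss bits with law $\mathbb P_\mu$, and let $h_2$ have constant loss $a+\Delta/2$. By (1), the agnostic loss of a mixture is affine in the weight of $h_1$. If the excess risk is at most $\Delta/40$, the expected weight is a test satisfying (2) with $d=1$. Steps 2 and 3 of Theorem 4 then apply. In particular, the lower bounds $w^4$ and $w^2/\log^3(2p)$ hold for such learners too.

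## 7 Conclusion

We characterized the minimax risk of agnostic federated learning for every set of mixtures and all sample sizes. Uniform convergence decides whether learning is possible, but the optimal rate can be as small as its fourth power. For $\chi^2$-balls with many clients, fitting the distribution of client losses gives a polynomial improvement over minimizing empirical losses.

These results are statistical, and we make no claim about running time. It remains open whether the factor $\sqrt{\log(2m)}$ in Corollary 14 is necessary, and whether mixtures of hypotheses can improve the dependence on $d$.
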